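# Solving the Discrete Planar Piecewise Quadratic 1-Center Problem in $O((m+n)\log\min\{m,n\})$ Deterministic Time

Claude

*Autonomous unpublished manuscript*

**Abstract** In the discrete planar 1-center problem a server is placed at one of $m$ given sites so as to minimize the largest of $n$ transportation costs. For convex piecewise quadratic costs with a bounded number of pieces, and for an extended parametric model, Puerto, Rodríguez-Chía and Tamir (Algorithmica 57:252–283, 2010) obtained the bound $O((m+\lambda_5(n))\log^3 n)$, where $\lambda_5(n)$ is a Davenport–Schinzel function. We solve both problems deterministically in $O((m+n)\log\min\{m,n\})$ time, with algebraic operations of bounded degree at unit cost. The result holds for all semialgebraic costs of bounded description complexity that are quasiconvex on vertical lines. It matches the known algebraic computation tree lower bound for the unweighted Euclidean case. The main step compares the optimal value with $m+n$ given numbers in $O((m+n)\log(m+n))$ total time. Applications include the discrete weighted Euclidean and round-trip center problems in the plane.

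**Keywords** Center location · Discrete location · Derandomization · Davenport–Schinzel sequences · Parametric approach

## 1 Introduction

The planar Euclidean 1-center problem and its weighted version have been solvable in linear time since the work of Megiddo [18] and Dyer [11]. The problem becomes harder when the server must be chosen from a finite set. Given cost functions $f_1,\dots,f_n$, one for each customer, and a set $V$ of $m$ sites in the plane, the *discrete 1-center problem* is to compute

$$z^*=\min_{v\in V}U(v),\qquad\text{where } U(x)=\max_{i=1,\dots,n}f_i(x). \tag{1}$$

For unweighted Euclidean distances and $m=n$, the complexity is $\Theta(n\log n)$ [15]. Barba, Bose and Langerman [1] solved the unweighted Euclidean problem for arbitrary $m$ and $n$ in $O((m+n)\log\min\{m,n\})$ expected time. They also proved a matching lower bound for algebraic computation trees.

Puerto, Rodríguez-Chía and Tamir [21] unified many planar center problems in a model with convex piecewise quadratic costs, and in a more general extended parametric model. Their Theorems 4.1 and 4.2 solve the discrete versions deterministically in $O((m+\lambda_5(n))\log^3n)$ time. Here $\lambda_s(n)$ is the maximum length of a Davenport–Schinzel sequence of order $s$ on $n$ symbols, which is superlinear for $s\ge3$. For weighted Euclidean distances and $m=n$ their bound is $O(n\log^3n)$, and they raise the possibility of reaching $O(n\log^2n)$ by the technique of Cole [10].

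Two things separate their general bound from the lower bound. First, they test whether $z^*\le z$ by constructing envelopes of arcs, in $O((m+\lambda_5(n))\log n)$ time. Second, they pass from testing to optimization by the parametric approach of Megiddo [19], which costs two more logarithmic factors. The usual remedy for the second loss is randomization. Eppstein and Wortman [12] solve a discrete center problem with elliptic level sets using an expected logarithmic number of tests, and the technique of Chan [3] removes the overhead entirely for many geometric problems. Such methods give expected time bounds, and they retain the cost of the test.

We remove both losses without randomization. Theorem 4.1 solves (1) in $O((m+n)\log\min\{m,n\})$ time whenever the costs are semialgebraic of bounded description complexity and quasiconvex on vertical lines. This class includes both models of [21]. As in that paper, roots of polynomials of bounded degree are computed at unit cost. We know of no earlier deterministic $O(n\log n)$ algorithm even for weighted Euclidean distances, and of no earlier algorithm, randomized or not, with our bound for the piecewise quadratic model. Table 1 compares the results.

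**Table 1** Planar 1-center problems (bounds are deterministic unless marked)

| Problem | Bound in [21] | This paper |
|---|---|---|
| Discrete piecewise quadratic | $O((m+\lambda_5(n))\log^3n)$ | $O((m+n)\log\min\{m,n\})$ |
| Discrete extended parametric | $O((m+\lambda_5(n))\log^3n)$ | $O((m+n)\log\min\{m,n\})$ |
| Discrete weighted Euclidean, $m=n$ | $O(n\log^3n)$ | $O(n\log n)$ |
| Continuous extended parametric | $O(\lambda_5(n)\log^3n)$; $O(n)$ randomized | $O(n)$ |

The last row is a direct application of known derandomization methods [4, 6]. We include it because the point is left open in [21].

The discrete algorithm rests on two ideas. Write $N=m+n$. The first idea is a decomposition, at a given value of $z$, into subproblems of size $N^\varepsilon$ whose total size is at most $cN$, with $c$ independent of $\varepsilon$. It is related to shallow cuttings [17], and its size is controlled by a global count, as in Chazelle's hierarchical cuttings [5]. The count combines the sampling argument of Clarkson and Shor [9] with a bound of Nivasch [20] for Davenport–Schinzel sequences having few blocks.

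The second idea is to split the sites into about $\log N$ groups so that every group can be tested in $O(N)$ time at *every one* of polynomially many values of $z$. By a search result of Gao, Guibas, Kirkpatrick, Laaser and Saxe [14], $O(\log N)$ tests of single groups then locate $z^*$ among these values. A whole binary search thus costs asymptotically no more than one test of all the sites.

Section 2 defines the model and two basic procedures. Section 3 treats the continuous problem, and Section 4 proves the main theorem. Section 5 gives applications and Section 6 some questions. The results that we use from the literature are stated in the Appendix.

## 2 The Model

Fix a semialgebraic function $F:\mathbb R^D\times\mathbb R^2\to\mathbb R$. Customer $i$ is given by a vector $a_i\in\mathbb R^D$, and we make two assumptions.

1. The cost of customer $i$ is $f_i(x)=F(a_i,x)$.
2. For every $i$ and every real $z$, the level set $\{x:f_i(x)\le z\}$ meets each vertical line in an interval, possibly empty.

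By appending $i$ as a dummy coordinate, we may take the vectors $a_i$ to be distinct. All implied constants, including those in exponents, depend only on $F$. We write $\log t$ for $\max\{1,\log_2t\}$.

We use the real RAM in which the real roots of a polynomial of bounded degree are computed in constant time. A set is *simple* if it is defined by a first-order formula over the reals of bounded length, with real parameters. By quantifier elimination [2], a simple set can be written in constant time as a Boolean combination of boundedly many polynomial inequalities of bounded degree.

### 2.1 The Piecewise Quadratic and Extended Parametric Problems

In the piecewise quadratic model of [21], each cost is continuous, convex, and quadratic on the faces of an arrangement of boundedly many lines. Both assumptions hold, with $a_i$ listing the coefficients of the lines and of the pieces.

The extended parametric problem is to minimize $z$ subject to $H_i(x:z)\le0$, $i=1,\dots,n$. The point $x$ ranges over $V$ in the discrete version and over a compact rectangle $R_0$ in the continuous version. Each $H_i$ is continuous and piecewise polynomial of bounded degree, with pieces induced by boundedly many planes. It is convex and piecewise quadratic in $x$, and the sets $\{x:H_i(x:z)\le0\}$ grow with $z$.

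To bring this into our form, put $\varphi_i(x)=\inf\{z:H_i(x:z)\le0\}\in[-\infty,\infty]$. By continuity and nesting, $\varphi_i(x)\le z$ is equivalent to $H_i(x:z)\le0$ for real $z$. Let $\tau(t)=t/(1+|t|)$, with $\tau(\pm\infty)=\pm1$, and set $f_i=\tau\circ\varphi_i$. A fixed first-order formula defines $f_i$ from the coefficients of $H_i$, and all level sets of $f_i$ are closed and convex. The original optimum is recovered by applying $\tau^{-1}$. The values $1$ and $-1$ signal infeasibility and unboundedness, respectively.

### 2.2 Samples and Regions

An *instance* $(I,V)$ consists of a set $I$ of customers and a set $V$ of sites. Its *size* is $|I|+|V|$. A maximum over no customers is $-\infty$. For a real *threshold* $z$, a point $x$ and a set $X\subseteq\mathbb R^2$, define

$$C(x,z)=\{i\in I:f_i(x)>z\},\qquad C(X,z)=\bigcup_{x\in X}C(x,z).$$

The *depth* of $x$ at $z$ is $|C(x,z)|$. A site is *feasible* at $z$ if its depth is zero.

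Order the plane lexicographically. A *block* is a nonempty run of consecutive sites. The *slab* $[B]$ of a block $B$ consists of all points of the plane that lie lexicographically between its first and last sites, inclusive. Slabs are simple sets, disjoint blocks have disjoint slabs, and $[\{v\}]=\{v\}$.

If $A$ is a set of customers with positive weights, let $\omega_A(x,z)$ be the weight of $A\cap C(x,z)$. We call $A\subseteq L$ a *$q$-sample* of $L\subseteq I$ if

$$\bigl|\,\omega_A(x,z)-|L\cap C(x,z)|\,\bigr|\le |L|/q\qquad\text{for all }x\text{ and }z.$$

A *region* at $z$ is a set of the form

$$\Omega=\{x:\omega_{A_e}(x,z)\le b_e,\ e=1,\dots,\ell\}.$$

Its *order* is $2+\ell+\sum_e|A_e|$. The next two lemmas are standard consequences of linearization [22] and Matoušek's partition theorem.

**Lemma 2.1** *For $q\ge2$, a $q$-sample of $L$ with $q^{O(1)}$ members can be computed in $O(|L|\log q)$ time.*

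*Proof* The set $\{a:F(a,x)>z\}$ is simple. Map each $a_i$ to the vector in $\mathbb R^d$ of its monomials up to a suitable fixed degree. Membership of $i$ in $C(x,z)$ is then determined by the position of this vector relative to $O(1)$ hyperplanes.

Let $r=\lceil(cq)^d\rceil$ for a large constant $c$. If $|L|\le4r^2$, take $L$ itself with unit weights. Otherwise apply Theorem A.1 with $b=\lfloor|L|/r\rfloor$. Choose one member of each class, and weight it by the size of the class. Only classes crossed by one of the hyperplanes contribute to the error. They contain $O(|L|r^{-1/d})$ customers, which is at most $|L|/q$ for large $c$. □

**Lemma 2.2** *There is a constant $\theta\in(0,1)$ for which the following hold.*

*(a) A region of order $\sigma$ can be preprocessed in $\sigma^{O(1)}$ time so that membership can be tested in $O(\log\sigma)$ time. The same bounds apply to evaluating $\max_{i\in A}f_i(x)$ for a set $A$ of at most $\sigma$ customers, $\sigma\ge2$.*

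*(b) A nonempty set $L\subseteq I$ can be preprocessed in $O(|L|\log|L|)$ time, independently of any threshold. Afterwards $|L\cap C(x,z)|$ can be computed in $O(|L|^{1-\theta})$ time. For a block $B$ and a region $\Omega$ of order $\sigma$ at $z$, the number $|L\cap C(\Omega\cap[B],z)|$ can be computed in $\sigma^{O(1)}|L|^{1-\theta}$ time. Listing either set takes constant additional time per member.*

*Proof* For (a), apply Theorem A.2 to the sets $\{x:f_i(x)>z\}$ of the customers defining the region. The region is a union of cells, which we identify by their sample points. For the maximum, use the sets $\{x:f_i(x)>f_j(x)\}$, $i,j\in A$, and store a maximizing customer with each cell.

For (b), each query asks for the vectors $a_i$ in a union of ranges

$$\{a:F(a,x)>z\text{ for some }x\in X\}.$$

In the first query $X$ is a single point. In the second it runs over the intersections of $[B]$ with the $\sigma^{O(1)}$ cells of $\Omega$. These ranges are simple, with a description bound that does not depend on $\sigma$. Linearize them in a fixed dimension $d$, and apply Theorem A.1 with $b=\lceil\sqrt{|L|}\,\rceil$. (Sets $L$ of bounded size are handled directly.)

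For each range, mark the uncrossed classes that it contains. Also test the members of the crossed classes one by one, and mark those in the range. This takes $O(|L|^{1-1/(2d)})$ time per range. The answer is the disjoint union of the marked classes and the marked members of unmarked classes. Hence $\theta=1/(2d)$ suffices. □

## 3 Solving the Continuous Problem

In this section only, suppose that all level sets are closed and convex. We follow Clarkson's recursive algorithm [8], derandomized in the manner of [4, 6].

For nonempty $J\subseteq I$, let $z_J$ be the minimum of $\max_{i\in J}f_i$ over $R_0$, and let $x_J$ be the lexicographically least minimizer. Both exist by compactness. Each of the two families of convex sets

$$\{x\in R_0:f_i(x)<z_I\},\qquad \{x\in R_0:f_i(x)\le z_I,\ x<_{\rm lex}x_I\}\qquad(i\in I)$$

has empty intersection. By Helly's theorem, the same is true when $i$ is restricted to some set $G$ of at most six customers. If $C(x_J,z_J)$ misses $G$, the first family forces $z_J=z_I$, and the second then forces $x_J=x_I$.

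Start with a $50$-sample $J$ of $I$. Compute $(z_J,x_J)$ recursively, add $C(x_J,z_J)$ to $J$, and repeat until this set is empty. At that point $(z_J,x_J)=(z_I,x_I)$. Each added set misses the sample, so it has at most $n/50$ members. Each nonempty added set contains a new member of $G$. Instances of bounded size are solved by quantifier elimination. The running time therefore satisfies $T(n)\le7T(6n/50+O(1))+O(n)$, which gives the following result.

**Proposition 3.1** *The continuous planar extended parametric problem can be solved deterministically in $O(n)$ time.*

## 4 Solving the Discrete Problem

Let $n=|I|$, $m=|V|$ and $N=m+n$. Sections 4.1–4.4 establish the bound $O(N\log N)$, so there we may assume that the sites have been sorted. Section 4.5 replaces $\log N$ by $\log\min\{m,n\}$.

### 4.1 Counting the Customers Relevant to a Slab

The intersection of the level sets may have superlinear complexity. We avoid constructing it, and record only which customers matter in which slabs. When there are somewhat fewer slabs than customers, the number of such pairs is linear.

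**Lemma 4.1** *There are integer constants $c_0\ge1$ and $s\ge3$ with the following property. If $k\ge1$, every point of $X\subseteq\mathbb R^2$ has depth at most $k$ at $z$, and $B_1,\dots,B_r$ are disjoint blocks, then*

$$\sum_{j=1}^r|C(X\cap[B_j],z)|\le c_0\,(n+kr\log^sr).$$

*Proof* For an abscissa $\xi$, let $J_i(\xi)$ be the interval $\{y:f_i(\xi,y)\le z\}$. Let $E_i(\xi)$ be the set of reals larger than all its members; this is $\mathbb R$ if the interval is empty. The sets $E_i(\xi)$ are closed upwards, so they are totally ordered by inclusion. Say that $i$ *precedes* $i'$ at $\xi$ if $E_i(\xi)\supsetneq E_{i'}(\xi)$, or if these sets are equal and $i<i'$.

The abscissas at which $i$ precedes $i'$ form a simple subset of the line, which has boundedly many components. Hence, for some constant $s\ge3$, the relative order of two customers cannot alternate along $s+2$ increasing abscissas.

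For each pair $(i,j)$ counted in the sum, fix a witness $x=(\xi,y)\in X\cap[B_j]$ with $f_i(x)>z$. Since $J_i(\xi)$ is an interval, $y$ lies above all its members or below all of them. By symmetry it suffices to bound the number $u$ of pairs with $y\in E_i(\xi)$.

For the analysis, select each customer independently with probability $\pi=1/(2k)$. One of these $u$ pairs *survives* if its customer $i$ is the only selected member of $C(x,z)$. This has probability at least $\pi(1-k\pi)=1/(4k)$. In that event $y$ belongs to $E_i(\xi)$ but to no $E_{i'}(\xi)$ with $i'\ne i$ selected. Thus $i$ precedes every other selected customer at $\xi$.

List the customers of the surviving pairs in the lexicographic order of their witnesses. Different customers in this list have witnesses with different abscissas. The list therefore contains no alternation of length $s+2$. It consists of at most $r$ segments, one for each slab, and no segment repeats a symbol. After deleting fewer than $r$ entries where segments meet, no two adjacent entries are equal. Applying Theorem A.3 and taking expectations, we get

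$$\frac{u}{4k}\le r+P_s\,r\log^{s-2}r+Q_s\frac{n}{2k}.$$

The lemma follows. □

For a fixed $X$ and $z$, define the *load* of a block by

$$w(B)=|B|+|C(X\cap[B],z)|.$$

The load is monotone under inclusion. To *split a block greedily with capacity $W$*, repeatedly remove its longest initial run of load at most $W$. Binary search finds each piece with $O(\log N)$ load evaluations.

**Lemma 4.2** *Suppose that $k\ge1$, every point of $X$ has depth at most $3k$, and $W\ge6c_0k\log^sN$. Splitting $r$ disjoint blocks greedily with capacity $W$ produces at most $r+4c_0N/W$ pieces.*

*Proof* A single site has load at most $1+3k\le W$, so the splitting is well defined. If $r'$ disjoint blocks all have load greater than $W$, Lemma 4.1 gives

$$r'W\le c_0N+3c_0kr'\log^sN\le c_0N+r'W/2.$$

Hence $r'\le2c_0N/W$. Within each original block, extend every piece except the last by the next site. The extended pieces have load greater than $W$. Those in odd positions are pairwise disjoint, and so are those in even positions. There are therefore at most $4c_0N/W$ of them. □

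### 4.2 Decomposing the Problem at a Fixed Threshold

We first fix the parameters. Choose a constant $\kappa\ge1$ with the following property: for every $\rho\ge2$, the terms $\sigma^{O(1)}$ of Lemma 2.2 are at most $\rho^\kappa$ whenever at most $\rho$ samples from Lemma 2.1, each with $q\le\rho^4$, are involved. Put

$$c_1=8c_0,\qquad\varepsilon=\frac1{2c_1}.$$

Let $p$ be a multiple of $2c_1$ with $p\ge(\kappa+4)/(\varepsilon\theta)$, and let $h=(1-\varepsilon)p$, an integer. For an instance of size $N$ set $\rho=N^{1/p}$. There is a constant $N_0$ such that, for $N\ge N_0$,

$$\rho\ge\max\{p,\ 15c_0\log^sN\},\qquad\rho^{\kappa+4}\le N^{\varepsilon\theta}. \tag{2}$$

Smaller instances are solved by enumeration, so assume $N\ge N_0$. Define

$$W_\ell=N/\rho^\ell\quad(0\le\ell\le h),\qquad k_0=N,\qquad k_\ell=N/\rho^{\ell+1}\quad(1\le\ell\le h).$$

Then $W_h=N^\varepsilon$ and $k_h\ge1$. For $\ell\ge1$ we have $k_\ell=W_\ell/\rho=W_{\ell-1}/\rho^2$.

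Fix a threshold $z$. We refine a partition of $V$ into blocks in stages $\ell=0,\dots,h$. A block $B$ of stage $\ell$ carries a list $L_B\subseteq I$ and samples $A_1,\dots,A_\ell$, which define the set

$$X_B=\{x\in[B]:\omega_{A_e}(x,z)\le2k_e,\ e=1,\dots,\ell\}.$$

We maintain four invariants.

- (I1) $X_B$ contains every point of $[B]$ of depth at most $k_\ell$, and no point of depth greater than $3k_\ell$.
- (I2) $C(X_B,z)\subseteq L_B$.
- (I3) $|B|+|L_B|\le W_\ell$.
- (I4) There are at most $c_1\rho^\ell$ blocks.

Depth always refers to the whole set $I$. At stage $0$ the only block is $V$, with $L_V=I$, and the invariants hold.

To construct stage $\ell\ge1$, consider a block $P$ of stage $\ell-1$. Compute a $\rho^2$-sample $A_\ell$ of $L_P$, and put

$$X'_P=\{x\in X_P:\omega_{A_\ell}(x,z)\le2k_\ell\}.$$

For $x\in X_P$, invariants (I2) and (I3) show that $\omega_{A_\ell}(x,z)$ differs from the depth of $x$ by at most $W_{\ell-1}/\rho^2=k_\ell$. Thus all points of $X'_P$ have depth at most $3k_\ell$. Since $k_\ell\le k_{\ell-1}$, every point of $[P]$ of depth at most $k_\ell$ lies in $X_P$, and hence in $X'_P$.

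Let $X=\bigcup_PX'_P$. The slabs of the blocks $P$ are disjoint, so $X\cap[B]=X'_P\cap[B]$ for every block $B\subseteq P$. Using the loads defined by $X$, split each $P$ greedily with capacity $W_\ell$. A piece $B$ receives the samples of $P$ together with $A_\ell$, so that $X_B=X\cap[B]$. Its list is $L_B=C(X_B,z)$.

Invariants (I1)–(I3) now hold. By (2), Lemma 4.2 applies with $k=k_\ell$ and $W=W_\ell$. The number of pieces is therefore at most

$$c_1\rho^{\ell-1}+4c_0\rho^\ell\le c_1\rho^\ell,$$

which proves (I4). The constant does not grow from stage to stage, because the lemma is applied to all the blocks together, in the original instance.

Next we bound the time of a stage. By (I3) and (I4), the lists of any stage have total length at most $c_1N$. Computing the samples and preprocessing the lists $L_P$ thus takes $O(N\log N)$ time. For $B\subseteq P$ we have $C(X\cap[B],z)\subseteq L_P$, so Lemma 2.2(b) evaluates the load of $B$ in $O(\rho^\kappa W_{\ell-1}^{1-\theta})$ time. There are $O(\rho^\ell\log N)$ evaluations. Since $W_{\ell-1}\ge N^\varepsilon$, their total cost is, by (2),

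$$O\bigl(\rho^{\kappa+1}N\,W_{\ell-1}^{-\theta}\log N\bigr)=O(N\log N).$$

This also covers preprocessing the regions and writing the new lists. The number of stages is constant.

After any chosen stage we can output the pairs $(L_B,\,B\cap X_B)$, using Lemma 2.2(a) to test each site in $O(\log N)$ time. Pairs with no site are dropped. We have proved the following.

**Lemma 4.3** *Let $N\ge N_0$. Given $z$ and $0\le\ell\le h$, one can compute in $O(N\log N)$ time at most $c_1\rho^\ell$ subinstances $(I_j,V_j)$, each of size at most $W_\ell$ and with the sets $V_j$ disjoint, such that*

*(i) every site of depth at most $k_\ell$ at $z$ belongs to some $V_j$;*

*(ii) $C(v,z)\subseteq I_j$ for every $v\in V_j$.*

Take $\ell=h$. A site is feasible at $z$ if and only if it belongs to some $V_j$ and is feasible in the subinstance $(I_j,V_j)$. The feasible sites can therefore be found recursively, in time

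$$T(N)\le\gamma N\log N+\sum_jT(N_j),\qquad N_j\le N^\varepsilon,\qquad\sum_jN_j\le c_1N, \tag{3}$$

where $\gamma$ is a constant. Since $N^\varepsilon\ge2$,

$$\sum_jN_j\log N_j\le c_1\varepsilon N\log N=\tfrac12N\log N.$$

If $\gamma$ is large enough to cover the sizes below $N_0$, induction gives $T(N)\le2\gamma N\log N$.

**Lemma 4.4** *The sites that are feasible at a given threshold can be listed in $O(N\log N)$ time.*

### 4.3 Comparing the Optimum with Many Thresholds

Binary search with Lemma 4.4 would locate $z^*$ among $N$ thresholds in $O(N\log^2N)$ time. We now remove one logarithmic factor. We need the following greedy form of the usual second moment argument for balancing vectors.

**Lemma 4.5** *Let $y_1,\dots,y_r\in[0,W]^K$, and suppose that every coordinate of their sum is at most $M$. In $O(rKg)$ time the vectors can be divided into $g$ groups so that every coordinate of every group sum is at most $M/g+\sqrt{KWM}$.*

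*Proof* Let $S_1,\dots,S_g$ be the current group sums and $\bar S$ their mean. Assign the next vector $y$ to a group $e$ minimizing $\langle S_e,y\rangle$. The quantity $\sum_{e'}\|S_{e'}-\bar S\|^2$ increases by

$$2\langle S_e-\bar S,y\rangle+(1-1/g)\|y\|^2\le\|y\|^2.$$

Its final value is at most $\sum_j\|y_j\|^2\le KWM$. Every coordinate of $\bar S$ is at most $M/g$, and the claim follows. □

Consider first a set $Z$ of $K\le\rho$ thresholds. Put

$$k=N/\rho^4,\qquad W=N/\rho^2,\qquad g=\lceil\log N\rceil.$$

Compute one $\rho^4$-sample $A$ of $I$, and preprocess $I$ once by Lemma 2.2(b). For each $z\in Z$ define

$$\Omega_z=\{x:\omega_A(x,z)\le2k\},\qquad w_z(B)=|B|+|C(\Omega_z\cap[B],z)|,$$

and preprocess $\Omega_z$ by Lemma 2.2(a). This region contains all sites feasible at $z$, and its points have depth at most $3k$ at $z$. By (2), one evaluation of $w_z$ takes $O(\rho^\kappa N^{1-\theta})=O(N/\rho^4)$ time.

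*Forming the groups.* For each $z\in Z$, split $V$ greedily with respect to $w_z$, with capacity $W$. By Lemma 4.2 this gives at most $5c_0\rho^2$ pieces. The common refinement of these $K$ partitions consists of blocks $B_1,\dots,B_r$ with $r\le5c_0\rho^3$. By monotonicity, $w_z(B_j)\le W$ for all $z\in Z$ and all $j$. Moreover, Lemma 4.1 and (2) give, for every $z\in Z$,

$$\sum_{j=1}^rw_z(B_j)\le c_0(N+3kr\log^sN)\le2c_0N.$$

Apply Lemma 4.5 to the vectors $(w_z(B_j))_{z\in Z}$. It divides the blocks into groups $G_1,\dots,G_g$ such that

$$\sum_{B\in G_e}w_z(B)\le\frac{2c_0N}{g}+N\sqrt{\frac{2c_0}{\rho}}=O\!\left(\frac N{\log N}\right)\quad\text{for all }e\text{ and all }z\in Z. \tag{4}$$

We have used $O(\rho^3\log N+\rho^4)=O(\rho^4)$ load evaluations, and the balancing takes $O(\rho^4\log N)$ time. The groups are thus formed in $O(N\log N)$ time.

*Testing one group.* Given $e$ and $z\in Z$, form the instance

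$$I'=\bigcup_{B\in G_e}C(\Omega_z\cap[B],z),\qquad V'=\bigcup_{B\in G_e}(B\cap\Omega_z).$$

By (4) its size is $O(N/\log N)$. Lemma 2.2 lists $I'$ in $O(rN/\rho^4+N/\log N)$ time, and finds $V'$ in $O(\log N)$ time per site of the group. Both costs are $O(N)$.

Every site of the group that is feasible at $z$ lies in $V'$, and $C(v,z)\subseteq I'$ for all $v\in V'$. So the group has a feasible site if and only if $(I',V')$ has one. Lemma 4.4 decides this in $O(N)$ time.

*Searching.* Number the thresholds in increasing order. Let $\xi_e$ be the index of the first threshold at which $G_e$ has a feasible site, or $K+1$ if there is none. The test above answers a question "is $\xi_e\le t$?" in $O(N)$ time. By Theorem A.4, $O(g+\log K)=O(\log N)$ such questions determine $\min_e\xi_e$. The thresholds with at least this index are exactly those satisfying $z^*\le z$. The total time is $O(N\log N)$.

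Finally, let $|Z|\le N$, and sort $Z$. Apply the procedure to $\lfloor\rho\rfloor$ evenly spaced thresholds among those not yet compared with $z^*$, or to all of them if fewer remain. The undecided thresholds then lie in a single gap, so their number drops by a factor of more than $\rho$. After at most $p$ repetitions none is left. This yields the key lemma.

**Lemma 4.6** *Given a set $Z$ of at most $N$ reals, one can determine all $z\in Z$ with $z^*\le z$ deterministically in $O(N\log N)$ time.*

### 4.4 Computing the Optimal Value

Assume that $I$ and $V$ are nonempty and $N\ge N_0$. We look for a lower bound on $z^*$ at which the optimal sites have small depth. We compute thresholds $z_0\le z_1\le\dots\le z_h$ and maintain an upper bound $u$, subject to the following condition.

> $(*_\ell)$ We have $z_\ell\le z^*\le u$. If $u>z^*$, then every optimal site has depth at most $k_\ell$ at $z_\ell$.

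Initially $u=\infty$ and $z_0=\min_{v\in V}f_i(v)$ for an arbitrary $i\in I$. Condition $(*_0)$ holds because $k_0=N$.

Suppose that $(*_\ell)$ holds and $\ell<h$. Apply Lemma 4.3 with threshold $z_\ell$ and index $\ell$. For each subinstance $(I_j,V_j)$, compute a $\rho^2$-sample $A_j$ of $I_j$, and evaluate

$$t(v)=\max\Bigl\{z_\ell,\ \max_{i\in A_j}f_i(v)\Bigr\},\qquad v\in V_j.$$

The preprocessing in Lemma 2.2(a) costs $O(\rho^{\ell+\kappa})=O(N)$ in total, by (2) and $\rho^\ell\le N^{1-\varepsilon}$. The samples and evaluations cost $O(N\log N)$.

Let $Z$ be the set of values $t(v)$, and compare its members with $z^*$ by Lemma 4.6. Then set

$$u\leftarrow\min\bigl(\{u\}\cup\{z\in Z:z\ge z^*\}\bigr),\qquad z_{\ell+1}=\max\bigl(\{z_\ell\}\cup\{z\in Z:z<z^*\}\bigr).$$

We verify $(*_{\ell+1})$. The inequalities $z_{\ell+1}\le z^*\le u$ hold by construction. Suppose that the new $u$ exceeds $z^*$, and let $v$ be optimal. The old $u$ also exceeded $z^*$, so $(*_\ell)$ and Lemma 4.3(i) place $v$ in some $V_j$. We have $t(v)\le z^*$, and equality would have made $u=z^*$. Hence $z_\ell\le t(v)\le z_{\ell+1}$, and

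$$C(v,z_{\ell+1})\subseteq C(v,t(v))\subseteq C(v,z_\ell)\subseteq I_j.$$

The set $C(v,t(v))$ contains no member of $A_j$. Its size is therefore at most $|I_j|/\rho^2\le W_\ell/\rho^2=k_{\ell+1}$, as required.

After $h=O(1)$ such steps, apply Lemma 4.3 with threshold $z_h$ and index $h$. Compute the optimal value $z_j^*$ of each subinstance recursively. We claim that

$$z^*=\min\Bigl\{u,\ \min_j\max\{z_h,z_j^*\}\Bigr\}, \tag{5}$$

where an empty minimum is $\infty$. By Lemma 4.3(ii), customers outside $I_j$ have cost at most $z_h$ at every site of $V_j$. Consequently

$$\max\{z_h,z_j^*\}=\min_{v\in V_j}\max\{z_h,U(v)\}\ge z^*.$$

This proves (5) when $u=z^*$. If $u>z^*$, then $(*_h)$ places an optimal site in some $V_j$. The corresponding term equals $z^*$, since $z_h\le z^*$.

The work outside the recursive calls is $O(N\log N)$, so the running time again satisfies (3). One application of Lemma 4.4 at $z^*$ then lists the optimal sites.

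**Proposition 4.1** *The optimal value and all optimal sites of an instance of size $N$ can be computed deterministically in $O(N\log N)$ time.*

### 4.5 Unequal Numbers of Sites and Customers

If $m\ge n$, divide the sites into $\lceil m/n\rceil$ sets of size at most $n$. Apply Proposition 4.1 to each and keep the best solutions. This takes $O(m\log n)$ time.

Now let $n>m$. The case $m=1$ takes $O(n)$ time, so assume $m\ge2$. Choose a constant integer $\beta\ge1/\theta$ such that the $m$-samples of Lemma 2.1 have at most $m^{\beta-1}$ members. If $n<m^\beta$, Proposition 4.1 already gives the bound $O(n\log m)$. Otherwise divide the customers into batches $L$ with $m^\beta\le|L|<2m^\beta$.

For a batch $L$, compute an $m$-sample $A$ and preprocess $L$ by Lemma 2.2(b), in $O(|L|\log m)$ time. Evaluate $t(v)=\max_{i\in A}f_i(v)$ directly for all sites, in $O(m^\beta)=O(|L|)$ time. The set $L\cap C(v,t(v))$ misses $A$, so it has at most $|L|/m$ members. It can be listed in time

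$$O(|L|^{1-\theta}+|L|/m)=O(|L|/m).$$

Together with $t(v)$, this list determines $\max_{i\in L}f_i(v)$. Taking maxima over the batches, we obtain $U(v)$ for every site in $O(n\log m)$ total time. This completes the proof of the main result.

**Theorem 4.1** *Let $f_i(x)=F(a_i,x)$, $i=1,\dots,n$, where $F$ is a fixed semialgebraic function and each $f_i$ is quasiconvex on every vertical line of the plane. For $m$ given sites, the optimal value and all optimal sites of (1) can be computed deterministically in*

$$O((m+n)\log\min\{m,n\})$$

*time, in the model of computation of Section 2. In particular, this bound holds for the discrete planar piecewise quadratic problem and the discrete planar extended parametric problem.*

Squared Euclidean distances are convex quadratics. The $\Omega((m+n)\log\min\{m,n\})$ algebraic computation tree lower bound of [1] therefore applies to both problems, and Theorem 4.1 matches it. Particular classes of costs can be easier. For instance, the unweighted rectilinear problem is solvable in linear time [21].

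## 5 Applications

We apply Theorem 4.1 to three discrete problems treated in [21]. Here $d$ is the Euclidean distance and all weights $w_i$ are nonnegative.

In the *weighted Euclidean problem with addends*, a customer at $p_i$ has cost $s_i+w_i\,d(p_i,x)$. When the sites are the $n$ demand points, Proposition 4.1 of [21] gives the bound $O(n\log^3n)$.

In the *round-trip problem*, the server visits the customer at $p_i$ and a prescribed depot $q_i$, and then returns. The cost is $w_i\,(d(x,p_i)+d(p_i,q_i)+d(q_i,x))$. Proposition 6.8 of [21] gives the bound $O((m+\lambda_5(n))\log^3n)$.

In the *model of Foul* [13], the cost is $w_i$ times the expected rectilinear distance to a point distributed uniformly in an axis-parallel rectangle. This function is piecewise quadratic with at most nine pieces. For $m=n$, the bound in [21] is $O(\lambda_5(n)\log^3n)$.

In all three cases the costs are convex and belong to a fixed semialgebraic family. Hence we obtain the following.

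**Proposition 5.1** *The discrete planar versions of the weighted Euclidean problem with addends, the Euclidean round-trip problem, and Foul's problem can be solved deterministically in $O((m+n)\log\min\{m,n\})$ time. For $m=n$ this is $O(n\log n)$.*

## 6 Final Comments and Questions

The constants in our algorithm are very large, and the result concerns asymptotic complexity only. It would be useful to have a simple deterministic $O(n\log n)$ algorithm for the weighted Euclidean case.

The algebraic description of the costs is needed for the samples and queries of Section 2.2. We do not know whether the same bound holds when the level sets are accessible only through intersection and comparison primitives. Lemma 4.1 is also specific to the plane, and we make no claim about the discrete problem in higher dimensions.

## Appendix

### A.1 Partitions, Cell Decompositions and Sequences

A hyperplane *crosses* a simplex if it meets the simplex without containing it.

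**Theorem A.1** (Matoušek [16]) *Fix $d\ge2$. Given $n$ points in $\mathbb R^d$ and an integer $b$ with $\max\{2,\sqrt n\}\le b\le n/2$, one can partition the points deterministically, in $O(n\log(n/b))$ time, into classes of size at least $b$ and less than $2b$. Each class comes with an enclosing relatively open simplex, possibly of lower dimension, and every hyperplane crosses $O((n/b)^{1-1/d})$ of these simplices.*

**Theorem A.2** (Cylindrical decomposition and point location [2, 7]) *Given $\sigma\ge2$ simple sets in the plane, one can compute deterministically, in $\sigma^{O(1)}$ time, a partition of the plane into $\sigma^{O(1)}$ simple cells, each with a sample point, such that every given set is a union of cells. The cell containing a query point can then be found in $O(\log\sigma)$ time. The description bound of the cells depends only on that of the given sets.*

**Theorem A.3** (Nivasch [20, Lemma 3.3]) *For each $s\ge3$ there are constants $P_s,Q_s$ with the following property. Suppose that a sequence on at most $n$ symbols has no two equal adjacent entries and no alternation of two symbols of length $s+2$. If it is a concatenation of at most $r$ segments, none of which repeats a symbol, then its length is at most $P_s\,r\log^{s-2}r+Q_s\,n$.*

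### A.2 Finding a Minimum by Threshold Questions

The next bound is due to Gao et al. [14], who study general unary predicates. We need the predicates to be threshold questions, so we include a proof.

**Theorem A.4** *The minimum of $g$ unknown integers $\xi_1,\dots,\xi_g\in\{1,\dots,K+1\}$ can be found deterministically with $O(g+\log K)$ questions "is $\xi_e\le t$?", where $t\in\{1,\dots,K\}$.*

*Proof* We may allow real $t$, since such a question either has a known answer or is equivalent to a permitted one. Let $\xi^*$ be the minimum. We work in rounds. A round starts with an interval containing $\xi^*$ and a set of *live* indices that includes all indices attaining $\xi^*$. Initially the interval is $(0,K+1]$ and all indices are live.

During a round we keep a stack of intervals, with the starting interval at the bottom. Every other entry $(\alpha,\beta]$ is one half of the entry below it, satisfies $\xi^*\le\beta$, and carries a live index $e$ with $\xi_e>\alpha$.

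To *clear with $e$* means the following: as long as $\xi_e$ is at most the left endpoint of the top entry, pop that entry and discard its index. A discarded index has a value greater than $\xi_e$, so it does not attain $\xi^*$. The bottom entry is never popped.

In a first pass, take each live index $e$ in turn. Clear with $e$, and ask whether $\xi_e$ is at most the midpoint of the top entry. If so, push the left half of that entry, and otherwise push the right half. The new entry carries $e$. This preserves the properties of the stack, and after the pass all live indices are on it.

In a second pass, clear with each index that is still live when its turn comes. Popping never increases the left endpoint of the top entry. At the end, all live values therefore exceed this endpoint, and the top entry contains $\xi^*$. If $g'\ge1$ indices remain live, its length is $2^{-g'}$ times that of the starting interval. If this length is at most $1$, then $\xi^*$ is determined. Otherwise the next round starts with this interval.

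A round asks at most four questions per index live at its start: one midpoint question, two that end a clearing, and at most one that discards the index. The numbers $g'$ of all rounds except the last sum to less than $\log_2(K+1)$. The total is thus at most $4(g+\log_2(K+1))$. □
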